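# Bounding the Strength of Small-Coefficient Projection Inequalities for Hub Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the uncapacitated hub location problem with single assignment, inequalities with 0/1 arc coefficients describe the projection of the flow formulation when there is one commodity. We determine what is lost by keeping only small coefficients when there are several. The loss is the worst factor by which the routing cost of a fractional assignment is underestimated. The traffic is fixed, the number $n$ of candidate hubs grows, and routing costs satisfy the triangle inequality.

If costs may be asymmetric, the cut inequalities lose exactly $\Gamma=\sum_k t^k/\lambda^k$, where $t^k$ is the traffic of commodity $k$ and $\lambda^k$ is its minimum cut value in the demand digraph. Adding all projection inequalities whose nonzero arc coefficients lie within a factor $n^{o(1)}$ of each other still leaves a loss of $\Gamma-o(1)$. For acyclic demand digraphs, the same holds for all valid inequalities with such coefficients. For symmetric costs, these projection inequalities again have the same limiting loss as cuts, and it is $\Theta(\sqrt p)$ whenever $p$ nodes have traffic.

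**Keywords:** hub location; projection; metric inequalities; cut inequalities; worst-case analysis

## 1. INTRODUCTION

An instance of the Uncapacitated Hub Location Problem with Single Assignment (UHL) has a set $I$ of $n$ nodes and a nonempty set $K$ of commodities. Let $A$ be the set of ordered pairs of distinct nodes. Commodity $k$ is a pair $(o(k),d(k))\in A$ with traffic $t^k>0$; pairs without traffic are left out of $K$. Let $P$ be the set of origins and destinations, and let $p=|P|$. We call $D=(P,K)$ the *demand digraph*.

The binary variable $x_{ij}$ assigns node $i$ to a hub at $j$, at cost $F_{ij}$. The variable $z_{jl}$ accounts for the traffic from hub $j$ to hub $l$, at unit cost $R_{jl}$. Routing costs are always nonnegative and satisfy the triangle inequality, with $R_{jj}=0$. The problem is to minimize $Fx+Rz$ over binary $x$ subject to

$$\sum_{j\in I}x_{ij}=1\quad\forall i\in I,\qquad 0\le x_{ij}\le x_{jj}\quad\forall i,j\in I,\tag{1}$$

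$$z_{jl}\ge\sum_{k\in K}t^kx_{o(k)j}x_{d(k)l}\quad\forall (j,l)\in A.\tag{2}$$

We write $P_{UH}$ for the convex hull of the solutions. The linearization of Skorin-Kapov et al. [20] replaces (2) by

$$X\ge0,\qquad\sum_lX^k_{jl}=x_{o(k)j},\qquad\sum_jX^k_{jl}=x_{d(k)l},\qquad\sum_kt^kX^k_{jl}\le z_{jl}\ \ (j\ne l).\tag{3}$$

Labbé and Yaman [13] project out $X$. For one commodity, they show that all extreme rays of the projection cone are generated by 0/1 vectors. For several commodities, they present families of 0/1 extreme rays (see also [14]) and facets of $P_{UH}$ with a single $z$ variable. It is natural to hope that further families with small coefficients would recover most of the strength of (3).

We show that, in the worst case, they do not. The *gap* of a family of inequalities is the worst factor by which it underestimates the routing cost that (3) charges to a fractional assignment. The *spread* of an inequality is the ratio of its largest to its smallest nonzero $z$ coefficient. For fixed traffic and $n\to\infty$, we prove the following.

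1. The projection inequalities of spread $n^{o(1)}$ have the same limiting gap as the cut inequalities alone, both for arbitrary and for symmetric routing costs.
2. For arbitrary routing costs, this gap is exactly
$$\Gamma(t)=\sum_{k\in K}\frac{t^k}{\lambda^k},$$
where $\lambda^k$ is the value of a minimum $o(k)$–$d(k)$ cut in $D$ with capacities $t$. If $D$ has no directed cycle, the limiting gap remains $\Gamma(t)$ for all valid inequalities of spread $n^{o(1)}$.
3. For symmetric routing costs, the gap in item 1 lies between $\sqrt{p/8}$ and $\sqrt{p-1}$. Allowing all valid inequalities of spread $n^{o(1)}$ reduces it by at most a factor 2, and not at all if the traffic is symmetric.

These statements concern routing cost. They are not ratios of total objective values.

The projection inequalities include the metric inequalities [9, 18], whose cone was studied by Mirchandani [17]. The ratio between cuts and flows is $\Theta(\log|K|)$ in undirected networks with one source and one sink per commodity [2, 16]. That bound does not apply here, because a fractional assignment gives a commodity many sources and sinks.

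The closest earlier results concern directed networks. The directed cycle is the standard example in which cuts lose a factor $|K|$, and Saks et al. [19] show that multicuts, which are 0/1 arc lengths, can lose almost as much. Results on universality [4, 10] and unbounded fractionality [7] indicate that exact descriptions of multicommodity systems must be complicated. We know of no earlier result showing that all inequalities with bounded, or even subpolynomial, coefficients have the same worst case as cuts.

Our main tool turns any example that defeats the cut inequalities into one that defeats all projection inequalities of small spread. Its telescoping over scales is the idea of coarse differentiation, due to Eskin, Fisher, and Whyte and applied to multiflows by Lee and Raghavendra [15]; see also [3]. The guiding intuition, that concentrated variation looks locally like a single jump, comes from Alberti's rank-one theorem [1]. We do not use the results of these papers.

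Section 2 gives the definitions and Section 3 the construction. Sections 4 and 5 apply it to arbitrary and to symmetric routing costs.

## 2. PROJECTION INEQUALITIES AND THEIR STRENGTH

### 2.1. The Gap of a Family

Let $x_i$ be row $i$ of $x$. Throughout, arc coefficients $\beta$ are nonnegative and $\beta_{jj}=0$. By [13, Proposition 2], the projection of (3) is described by the *projection inequalities*

$$\beta z\ge\sum_kt^k\big(\alpha^k\cdot x_{o(k)}-\sigma^k\cdot x_{d(k)}\big),\qquad\text{where }\alpha^k_j-\sigma^k_l\le\beta_{jl}\quad\forall k,j,l.\tag{4}$$

For $f\in\mathbb R^P$, define the sublinear function

$$N(f)=\sum_kt^k\big(f_{o(k)}-f_{d(k)}\big)^+ .$$

Let $\delta(S)$ be the set of arcs leaving $S$, and let $x(S)=(\sum_{j\in S}x_{ij})_{i\in P}$. The *cut inequalities* are

$$z(\delta(S))\ge N(x(S))\qquad\forall S\subseteq I.\tag{5}$$

Each abbreviates the inequalities (4) with $\beta=\mathbf 1_{\delta(S)}$ and $\alpha^k=\sigma^k\in\{0,\mathbf 1_S\}$.

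Let $\mathcal C$ be the family (5). Let $\mathcal P_\Delta$ be the family of projection inequalities of spread at most $\Delta$, and $\mathcal V_\Delta$ the family of all inequalities of spread at most $\Delta$ that are valid for $P_{UH}$. An inequality without $z$ variables has spread 1, and the $x$ coefficients are never restricted. Thus $\mathcal C\subseteq\mathcal P_\Delta\subseteq\mathcal V_\Delta$ for $\Delta\ge1$.

The family $\mathcal P_1$ contains the inequalities given by all the 0/1 rays of [13]. The family $\mathcal P_\Delta$ also contains the dicut inequalities of [13] with at most $\Delta$ cut sets per commodity.

Call $\alpha$ a *potential* if $\alpha_j-\alpha_l\le R_{jl}$ for all $j,l$. By the triangle inequality and linear programming duality, the least value of $Rz$ that (3) allows for a given $x$ is

$$\Phi_R(x)=\sum_kt^k\max\big\{\alpha\cdot(x_{o(k)}-x_{d(k)}):\alpha\text{ is a potential}\big\}.\tag{6}$$

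In the spirit of Goemans [5], the *gap* $g_n(\mathcal F)$ is the least $\rho$ such that $\Phi_R(x)\le\rho Rz$ for all routing costs on $n$ nodes and all $(x,z)\ge0$ satisfying (1) and $\mathcal F$. Restricting to symmetric $R$ defines $g^s_n(\mathcal F)$.

Equivalently, the gap is the least factor by which routing costs must be multiplied for the relaxation with $\mathcal F$ always to reach the bound of (3). Indeed, suppose $\Phi_R(x)>\rho Rz$. Let $F$ be the negative of a subgradient of $\Phi_R$ at $x$, plus a constant that makes it nonnegative. Then $Fx+\rho Rz$ is below the optimal value of (1), (3) with costs $(F,R)$.

### 2.2. Seeds

A *seed* on a finite set $W$ is a triple $(R,b,z)$. Here $R$ is a routing cost on $W$, $z$ is a nonnegative vector on the arcs of $W$, and $b$ is a $P\times W$ matrix with zero row sums. Define $b(S)$ and $\Phi_R(b)$ as for $x$. The seed is *cut-feasible* if $z(\delta(S))\ge N(b(S))$ for all $S\subseteq W$.

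A point satisfying (1) and (5) gives a cut-feasible seed with $b_{ij}=x_{ij}-1/n$. Conversely, a seed can be *realized* whenever $n\ge p+|W|$. Regard $W$ as a subset of $I\setminus P$, make every node outside $P$ a hub, and put

$$x_{ij}=\frac1{|W|}+\eta b_{ij}\qquad(i\in P,\ j\in W)\tag{7}$$

for a small $\eta>0$. Extend $z$ by zeros, and extend $R$ by placing all nodes outside $W$ at one node of $W$. Then $x$ satisfies (1) and $\Phi_R(x)=\eta\Phi_R(b)$. If the seed is cut-feasible, $(x,\eta z)$ satisfies (5).

Let $\gamma$ be a $P\times W$ matrix with columns $\gamma(j)$, and write $\langle\gamma,b\rangle=\sum_{i,j}\gamma_{ij}b_{ij}$. We call $(\beta,\gamma)$ a *valid pair* on $W$ if

$$\sum_{i\in P}\gamma_{i\pi(i)}\le\sum_kt^k\beta_{\pi(o(k))\,\pi(d(k))}\qquad\forall\pi:P\to W.\tag{8}$$

A valid pair is *normal* if every column of $\gamma$ sums to zero on every weakly connected component of $D$. A seed is *bipartition-feasible* if $\langle\gamma,b\rangle\le\beta z$ for every normal pair in which $\gamma$ has at most two distinct columns.

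If these columns are $\gamma'$ on $S$ and $\gamma''$ on $W\setminus S$, then $\langle\gamma,b\rangle=a\cdot b(S)$, where $a=\gamma'-\gamma''$ is the *jump* across $S$. Only $\emptyset\ne S\ne W$ needs checking.

**Proposition 1.** *For a cut-feasible seed and $\alpha\in\mathbb R^W$,*

$$N(b\alpha)\le\sum_{j\ne l}z_{jl}(\alpha_j-\alpha_l)^+.\tag{9}$$

*For a normal pair, nodes $j,l$ and $f\in\mathbb R^P$,*

$$(\gamma(j)-\gamma(l))\cdot f\le\beta_{jl}N(f)+\beta_{lj}N(-f).\tag{10}$$

**Proof.** For (9), integrate the cut condition over the level sets $\{j:\alpha_j>\theta\}$ and use the sublinearity of $N$.

For $f=\mathbf 1_U$, inequality (10) is (8) for the map that sends $U$ to $j$ and $P\setminus U$ to $l$. Integrating over the level sets of $f$ gives the general case. ∎

**Proposition 2.** *A cut-feasible seed is bipartition-feasible if the arcs of $D$ are pairwise disjoint, or if $z$ is symmetric.*

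**Proof.** Let $a$ be the jump across $S$ and let $f=b(S)$. Note that $b(W\setminus S)=-f$.

In the first case, $a_{d(k)}=-a_{o(k)}$. Let $\beta^+$ and $\beta^-$ be the least entries of $\beta$ on $\delta(S)$ and $\delta(W\setminus S)$. Applying (10) to the vectors $\pm e_{o(k)}$ gives $-t^k\beta^-\le a_{o(k)}\le t^k\beta^+$. Hence $a\cdot f\le\beta^+N(f)+\beta^-N(-f)\le\beta z$.

In the second case, both $N(f)$ and $N(-f)$ are at most $z(\delta(S))$. By (10),

$$a\cdot f\le z(\delta(S))\min_{(j,l)\in\delta(S)}(\beta_{jl}+\beta_{lj})\le\beta z.\qquad∎$$

## 3. AMPLIFYING A SEED

We superpose translated and dilated copies of a seed in a grid. Linear potentials detect the shortage of capacity in all copies at once. An inequality of small spread can distinguish three nodes of a copy at only a small fraction of the scales, so it essentially sees bipartitions.

### 3.1. Triangles in a Grid

Fix positive integers $m$ and $L$, and put $M=3^L$. Let $V=\{-2M+1,\dots,3M\}^m$, and let $E$ be the set of ordered pairs of points of $V$ at $\ell_1$ distance 1.

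A *copy* is a pair $c=(y,h)$ with $y\in\{1,\dots,M\}^m$ and scale $h=h_c\in\{1,3,\dots,3^{L-1}\}$. Its nodes are $y+he_1,\dots,y+he_m$. There are $LM^m$ copies.

Given a pseudometric $\mu$ on $V$, let $\mu(E)$ be its sum over $E$. Let $\tau_c$ be the maximum, over triples of distinct nodes of $c$, of the least of their three distances. Put $\tau_c=0$ if $m\le2$.

**Proposition 3.** *For every pseudometric $\mu$ on $V$ and every $\theta>0$,*

$$\theta\sum_{c:\ \tau_c>2\theta}\frac1{h_c}\le8m^3\mu(E).$$

The essential point is that the constant does not depend on $L$.

**Proof.** Let $\bar\mu=\min\{\mu,\theta\}$, which is again a pseudometric. For nonzero $w\in\mathbb Z^m$, put

$$G_w(h)=\frac1h\sum_{j:\ j,\,j+hw\in V}\bar\mu(j,j+hw).$$

A *$(w,h)$-progression* is a sequence $j_0,j_1,j_2,j_3$ in $V$ with common difference $hw$. Its excess

$$\bar\mu(j_0,j_1)+\bar\mu(j_1,j_2)+\bar\mu(j_2,j_3)-\bar\mu(j_0,j_3)$$

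is nonnegative. Call it *bent* if $\mu(j_0,j_1)>\theta$ and $\max\{\mu(j_1,j_2),\mu(j_1,j_3)\}>\theta$. A bent progression has excess at least $\theta$.

Let $n_w(h)$ be the number of bent $(w,h)$-progressions. Each pair $(j,j+hw)$ is a step of at most three progressions. Since $V$ is a box, each pair $(j,j+3hw)$ in $V$ forms the ends of exactly one. Summing the excesses gives

$$\theta\,n_w(h)\le3h\big(G_w(h)-G_w(3h)\big).$$

Divide by $h$ and sum over the scales:

$$\theta\sum_h\frac{n_w(h)}h\le3G_w(1)\le3\|w\|_1\,\mu(E).\tag{11}$$

The last step is the triangle inequality along the translates of one monotone lattice path from $0$ to $w$.

Now suppose that the nodes $y+he_a$, $y+he_{a'}$, $y+he_{a''}$, with $a<a'<a''$, are at mutual distances greater than $2\theta$. Put $u=e_{a'}-e_a$, $v=e_{a''}-e_a$ and

$$[r,r']=y+he_a+h(ru+r'v).$$

The three nodes are $[0,0]$, $[1,0]$ and $[0,1]$. Consider four progressions:

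| | $j_0$ | $j_1$ | $j_2$ | $j_3$ | $w$ |
|---|---|---|---|---|---|
| I | $[1,0]$ | $[0,0]$ | $[-1,0]$ | $[-2,0]$ | $-u$ |
| II | $[0,1]$ | $[0,0]$ | $[0,-1]$ | $[0,-2]$ | $-v$ |
| III | $[-2,0]$ | $[0,1]$ | $[2,2]$ | $[4,3]$ | $2u+v$ |
| IV | $[0,-2]$ | $[1,0]$ | $[2,2]$ | $[3,4]$ | $u+2v$ |

All these points differ from $y$ by at most $6h\le2M$ in each coordinate, so they lie in $V$.

Suppose that none of the four is bent. From I we get $\mu([0,0],[-2,0])\le\theta$, and hence $\mu([-2,0],[0,1])>\theta$. Then III gives $\mu([0,1],[2,2])\le\theta$. In the same way, II and IV give $\mu([1,0],[2,2])\le\theta$. So $\mu([1,0],[0,1])\le2\theta$, a contradiction.

Thus one of the four is bent. For a fixed triple, scale and row of the table, the progression determines $y$. The four directions have $\ell_1$ norms $2,2,6,6$. Summing (11) over these directions and over all triples gives the bound $48\binom m3\mu(E)\le8m^3\mu(E)$. ∎

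### 3.2. The Amplified Seed

Multiplying $t$ and $z$ by a common constant changes nothing, so in this section we assume $t^k\ge1$ for all $k$. Put $T=\sum_kt^k$.

Fix $\rho>0$ and a seed $(R^0,b^0,z^0)$ on $\{1,\dots,m\}$ with $\Phi_{R^0}(b^0)>\rho R^0z^0$. For a copy $c=(y,h)$, let $b^c$ and $z^c$ be the images of $b^0$ and $z^0$ under $a\mapsto y+he_a$, extended by zeros. Let $A_c$ be the set of arcs between the nodes of $c$. For a parameter $\kappa>0$, define

$$b=\sum_c\frac{b^c}{Lh_c},\qquad z=\sum_c\frac{z^c+\kappa\mathbf 1_{A_c}}{Lh_c}+\kappa\mathbf 1_E.\tag{12}$$

Let $\alpha^k\in\mathbb R^m$ attain the maxima in $\Phi_{R^0}(b^0)$. For $j,l\in V$, put

$$R_{jl}=\max_k\big(\alpha^k\cdot(j-l)\big)^+.$$

If $R^0$ is symmetric, use $R_{jl}=\max_k|\alpha^k\cdot(j-l)|$ instead. In both cases $(R,b,z)$ is a seed on $V$.

**Proposition 4.** *There is $\kappa>0$, independent of $L$, such that $\Phi_R(b)>\rho Rz$.*

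**Proof.** The function $j\mapsto\alpha^k\cdot j$ is a potential for $R$. On a copy it equals $h_c\alpha^k$ plus a constant. Each copy therefore contributes $\Phi_{R^0}(b^0)/L$ to the value of these potentials, and $\Phi_R(b)\ge M^m\Phi_{R^0}(b^0)$.

On a copy we also have $R\le h_cR^0$. Since $|E|\le2m(5M)^m$,

$$Rz\le M^m\Big(R^0z^0+\kappa\|R^0\|_1+2\kappa m5^m\max_k\|\alpha^k\|_\infty\Big).$$

Any sufficiently small $\kappa$ will do. ∎

Fix such a $\kappa$.

**Proposition 5.** *Suppose that $(R^0,b^0,z^0)$ is bipartition-feasible. There is $\zeta>0$ such that, for all large $L$ and all sufficiently small $\eta>0$ (depending on $L$), the matrix $x_{ij}=1/|V|+\eta b_{ij}$ satisfies*

$$\langle g,x\rangle\le\eta\,\beta z$$

*for every valid pair $(\beta,g)$ on $V$ of spread at most $\Delta=2^{\zeta L}$.*

**Proof.** Scale the pair so that the positive entries of $\beta$ lie in $[1,\Delta]$.

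*Step 1: passing to a normal pair.* Choose a node $i_Q$ in each component $Q$ of $D$. Let $m_Q$ be the maximum, over maps $Q\to V$, of the contribution of $Q$ to the left side of (8) minus its contribution to the right side. Validity means $\sum_Qm_Q\le0$.

Subtracting $m_Q$ from all entries of row $i_Q$, for every $Q$, therefore does not decrease $\langle g,x\rangle$. So we may assume that (8) holds for each component separately. Constant maps then show that

$$s_Q(j):=-\sum_{i\in Q}g_{ij}\ge0.$$

Let $s=\max_{Q,j}s_Q(j)$. Obtain $\gamma$ from $g$ by adding $s_Q(j)$ to each entry $(i_Q,j)$. Obtain $\beta'$ from $\beta$ by adding $s$ on every arc.

The pair $(\beta',\gamma)$ is normal. Indeed, a component on which $\pi$ is constant contributes zero to both sides of (8). On any other component, the left side has grown by at most $s$. The right side has grown by at least $s$, because $\pi$ separates the ends of some commodity of that component.

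Take $\eta$ so small that all $x_{ij}\ge1/(2|V|)$. The columns of $\gamma$ sum to zero, so

$$\langle g,x\rangle\le\eta\langle\gamma,b\rangle-\frac s{2|V|}.$$

It now suffices to prove

$$\langle\gamma,b\rangle\le\beta z+O(s),\tag{13}$$

where the constants in $O(s)$ may depend on $L$ but not on the pair or on $\eta$. A small enough $\eta$ then absorbs this term for all pairs simultaneously.

*Step 2: one copy.* Use the pseudometric $\mu(j,l)=\|\gamma(j)-\gamma(l)\|_\infty$. Inequality (10), applied to the vectors $\pm e_i$, gives

$$\mu(j,l)\le T(\beta_{jl}+\beta_{lj}+2s).\tag{14}$$

In a copy $c$, choose any node $j_0$, and a node $l_0$ farthest from it among the others. By the definition of $\tau_c$, every node of $c$ is within $\tau_c$ of $j_0$ or of $l_0$. Replace each column of $\gamma$ on $c$ by the nearer of $\gamma(j_0)$ and $\gamma(l_0)$, and call the result $\tilde\gamma$.

This raises the left side of (8) by at most $p\tau_c$, and leaves it zero if $\pi$ is constant on every component. Hence $\tilde\gamma$ forms a normal pair on $c$ with the arc coefficients $\beta'+p\tau_c$. Put $C=p\|z^0\|_1+\|b^0\|_1>0$, where the norms are entrywise. Bipartition-feasibility gives

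$$\langle\gamma,b^c\rangle\le\beta z^c+C\tau_c+O(s).$$

By (12), inequality (13) will follow from

$$\sum_c\frac{C\tau_c}{Lh_c}\le\kappa\sum_c\frac{\beta(A_c)}{Lh_c}+\kappa\beta(E)+O(s).\tag{15}$$

*Step 3: summing over copies.* Let $\theta_0=\min\{1,\kappa/C\}$. We distinguish three ranges of $\tau_c$.

Suppose $\tau_c\le\theta_0$. If $\beta(A_c)=0$, then $\tau_c\le2Ts$ by (14). Otherwise $\beta(A_c)\ge1$, and $C\tau_c\le\kappa\beta(A_c)$.

Suppose $\tau_c>4T\Delta$. By (14), $\tau_c\le2T(\Delta+s)$. Thus $s>\Delta$ and $\tau_c\le4Ts$.

The remaining range $(\theta_0,4T\Delta]$ is covered by $J=\lceil\log_2(4T\Delta/\theta_0)\rceil$ intervals of the form $(2\theta,4\theta]$. By Proposition 3, the copies with $\tau_c$ in one such interval satisfy $\sum\tau_c/h_c\le32m^3\mu(E)$. By (14), $\mu(E)\le2T\beta(E)+O(s)$. So this range contributes at most

$$\frac{64m^3CTJ}L\,\beta(E)+O(s)$$

to the left side of (15).

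Set $\zeta=\kappa/(128m^3CT)$. For large $L$ we have $J\le2\zeta L$, so this contribution is at most $\kappa\beta(E)+O(s)$. The three ranges together prove (15). ∎

**Theorem 1.** *Let $\rho>0$, and let $(R^0,b^0,z^0)$ be a cut-feasible seed with $\Phi_{R^0}(b^0)>\rho R^0z^0$. There is $\nu>0$ such that, for every sufficiently large $n$, there are routing costs $R$ on $n$ nodes and a point $(x,z)\ge0$ satisfying (1) with the following properties.*

1. *$\Phi_R(x)>\rho Rz$, and $R$ is symmetric if $R^0$ is.*
2. *The point satisfies $\mathcal P_{n^\nu}$ and every valid inequality with at most one $z$ variable.*
3. *If the seed is also bipartition-feasible, the point satisfies $\mathcal V_{n^\nu}$.*

**Proof.** Take the largest $L$ with $p+(5\cdot3^L)^m\le n$, and realize the amplified seed as in (7). For large $n$ we have $L\ge(\log_3n)/(2m)$, so $2^{\zeta L}\ge n^\nu$ for a fixed $\nu>0$. Property 1 is Proposition 4.

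For property 3, consider the integer solutions in which all nodes outside $P$ are hubs and $P$ is assigned into $V$. Every map $P\to V$ gives such a solution. Their assignments agree with $x$ outside the entries indexed by $P\times V$. In a valid inequality, substitute these common values and absorb the constant using a row sum in (1). Its restriction to $V$ is then a valid pair, and Proposition 5 applies.

For property 2, give each commodity a private origin and destination, which inherit the corresponding rows of $b^0$. The new demand digraph has disjoint arcs, and the seed remains cut-feasible. By Proposition 2 it is bipartition-feasible.

Construction (12) yields the same $z$ and the same rows of $b$ as before. Inequality (4) gives a valid pair for the new digraph, with rows $t^k\alpha^k$ and $-t^k\sigma^k$. Proposition 5, applied to this digraph, shows that $\mathcal P_{n^\nu}$ holds. We use the smaller of the values of $\nu$ and $\eta$ required by the two applications.

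Finally, fix an arc $(j,l)$. For small $\eta$, all entries in the rows $i\in P$ of $x$ are at most $1/2$. Toss one fair coin. On heads, assign each $i\in P$ to $j$ with probability $2x_{ij}$; on tails, assign it to $l$ with probability $2x_{il}$. If $i$ is still unassigned, assign it to $V\setminus\{j,l\}$ in proportion to $x_i$.

This expresses $x$ as a convex combination of feasible assignments with no traffic on $(j,l)$. Hence every valid inequality with no $z$ variable other than $z_{jl}$ holds at our point. ∎

Property 2 covers all the facet-defining inequalities and their generalization in [13, Section 4].

## 4. ARBITRARY ROUTING COSTS

We now compute the gap of the cut inequalities. Recall that $\Gamma(t)=\sum_kt^k/\lambda^k$, where

$$\lambda^k=\min\{N(\mathbf 1_U):U\subseteq P,\ o(k)\in U,\ d(k)\notin U\}.$$

**Proposition 6.** *Every cut-feasible seed satisfies $\Phi_R(b)\le\Gamma(t)Rz$. Some cut-feasible seed on $|K|+1$ nodes has $Rz=1$ and $\Phi_R(b)=\Gamma(t)$. If $D$ has no directed cycle, this seed can be chosen bipartition-feasible.*

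**Proof.** Integration over level sets gives $N(f)\ge\lambda^k(f_{o(k)}-f_{d(k)})$ for all $f$. By (9), every potential $\alpha$ satisfies

$$\lambda^k\,\alpha\cdot(b_{o(k)}-b_{d(k)})\le N(b\alpha)\le Rz.$$

So term $k$ of $\Phi_R(b)$ is at most $(t^k/\lambda^k)Rz$, which proves the upper bound.

For the example, we adapt the directed cycle. Number the commodities $1,\dots,r$, and let $W=\{0,\dots,r\}$. Let $U_k$ attain $\lambda^k$, and put $f^k=\mathbf 1_{U_k}/\lambda^k$, so that $N(f^k)=1$. Define

$$b_i=\sum_kf^k_i(e_k-e_{k-1}),\qquad R_{jl}=\begin{cases}1&\text{if }j>l,\\0&\text{otherwise.}\end{cases}$$

These costs satisfy the triangle inequality. Call $(j,l)$ *increasing* if $j<l$. Put $z_{r0}=1$, give every increasing arc a large value $Z$, and set the other entries of $z$ to zero. Then $Rz=1$.

For $S_k=\{k,\dots,r\}$ we have $b(S_k)=f^k$ and $z(\delta(S_k))=1$. Every other nonempty proper subset has an increasing arc leaving it. So the seed is cut-feasible for large $Z$. The potential $\mathbf 1_{S_k}$ gives commodity $k$ the value $t^k/\lambda^k$, and hence $\Phi_R(b)=\Gamma(t)$.

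Now let $D$ be acyclic. Consider a normal pair with jump $a$ across $S$, and put $f=b(S)$. If $S=S_k$, then (10) gives

$$a\cdot f\le\beta_{r0}+\beta_{0r}N(-f)\le\beta z$$

for large $Z$. The complement of $S_k$ defines the same bipartition.

For any other $S$, some increasing arc $(j,l)$ leaves $S$ and some increasing arc $(l',j')$ enters it. A topological ordering gives $\phi\in\mathbb R^P$ with $\phi_{o(k)}-\phi_{d(k)}\ge|f_{o(k)}-f_{d(k)}|$ for all $k$. Then $N(-f-\phi)=N(-\phi)=0$, and (10) yields

$$a\cdot(f+\phi)\le\beta_{jl}N(f+\phi),\qquad-a\cdot\phi\le\beta_{l'j'}N(\phi).$$

Their sum gives $a\cdot f\le\beta z$ once $Z\ge\max\{N(f+\phi),N(\phi)\}$. These requirements on $Z$ depend only on $S$, so one value of $Z$ meets them all. ∎

Proposition 6 and Theorem 1 give our main result.

**Theorem 2.** *Fix the traffic $t$ and $\varepsilon>0$. There is $\nu>0$ such that, for all sufficiently large $n$,*

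$$\Gamma(t)-\varepsilon\le g_n(\mathcal P_{n^\nu})\le g_n(\mathcal C)=\Gamma(t).$$

*If $D$ has no directed cycle, the same holds with $\mathcal V_{n^\nu}$ in place of $\mathcal P_{n^\nu}$.*

The value $\lambda^k$ is at most the total traffic leaving $o(k)$, so $\Gamma(t)$ is at least the number of origins. Likewise, it is at least the number of destinations. Thus $\Gamma(t)\ge2$ as soon as $|K|\ge2$: the single commodity description of [13] extends to no other traffic pattern, even approximately within a factor less than 2.

**Example 1.** If all ordered pairs of $P$ have the same traffic, then $\Gamma(t)=p$.

If traffic goes only from each of $p/2$ suppliers to each of $p/2$ customers, then $\lambda^k=t^k$ and $\Gamma(t)=|K|=p^2/4$. The factor $|K|$ is already guaranteed by imposing the single commodity inequalities separately for each commodity. Here all valid inequalities of subpolynomial spread together do not improve that guarantee in the limit.

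**Example 2.** The acyclicity assumption cannot simply be removed from the last statement of Theorem 2. Take two opposite commodities with unit traffic, so that $\Gamma(t)=2$. The conditions

$$\sum_{(j,l)\in\delta(S)}\min\{z_{jl},z_{lj}\}\ge N(x(S))$$

abbreviate valid inequalities of spread 1. Apply (9) to these minima and to the difference of the two optimal potentials. This gives

$$\Phi_R(x)\le\sum_{\{j,l\}}\min\{z_{jl},z_{lj}\}(R_{jl}+R_{lj})\le Rz.$$

## 5. SYMMETRIC ROUTING COSTS

Let $\Gamma^s(t)=\sup_ng^s_n(\mathcal C)$. Merge opposite commodities, adding their traffic, to obtain an undirected graph $G$ with $q$ edges. The function

$$\bar N(f)=N(f)+N(-f)=\sum_kt^k|f_{o(k)}-f_{d(k)}|$$

depends only on this weighted graph. So does $\Phi_R$ when $R$ is symmetric.

Let $w$ be uniform on $\{-1,1\}^m$, and put $\Lambda_m=\mathbb E|w_1+\dots+w_m|$. Thus $\Lambda_1=\Lambda_2=1$ and $\Lambda_3=3/2$, and Khintchine's inequality gives $\Lambda_m\ge\sqrt{m/2}$ [21]. The function $\mathbb E|u\cdot w|$ is convex in $u$ and invariant under signed permutations. Therefore

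$$\frac{\Lambda_m}m\|u\|_1\le\mathbb E|u\cdot w|\le\Lambda_m\|u\|_\infty.\tag{16}$$

The number $\Lambda_m$ is the projection constant of $\ell_1^m$, computed by Grünbaum [6], and our estimates of $\Gamma^s$ adapt classical arguments about such constants. We use the Kadec–Snobar theorem [11] in its extension form. It states that a linear map from a subspace of a normed space into an $r$-dimensional normed space extends to the whole space, with its norm multiplied by at most $\sqrt r$.

**Proposition 7.** *$\Gamma^s(t)\le\min\{\sqrt{p-1},\Lambda_q\}$.*

**Proof.** Take a cut-feasible seed with symmetric costs. Adding (9) for $\alpha$ and $-\alpha$ gives

$$\bar N(b\alpha)\le\sum_{j\ne l}z_{jl}|\alpha_j-\alpha_l|.\tag{17}$$

In this proof, index the merged commodities by $k$, and let $\alpha^k$ be their optimal potentials. By (17), the linear map

$$\big(z_{jl}(\alpha_j-\alpha_l)\big)_{j\ne l}\longmapsto\big(t^k\alpha\cdot(b_{o(k)}-b_{d(k)})\big)_k$$

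is well defined and has norm at most 1 for the $\ell_1$ norms. Its range has dimension at most $p-1$. It therefore extends to a matrix $\Theta$ whose columns have $\ell_1$ norm at most $\sqrt{p-1}$. Hence

$$\Phi_R(b)=\sum_k\sum_{j\ne l}\Theta_{k,jl}\,z_{jl}(\alpha^k_j-\alpha^k_l)\le\sqrt{p-1}\,Rz.$$

For the other bound, put $\alpha=\sum_kw_k\alpha^k$ with independent random signs. The left side of (17) is at least $\sum_kw_kt^k\alpha\cdot(b_{o(k)}-b_{d(k)})$, whose expectation is $\Phi_R(b)$. By (16), the right side has expectation at most $\Lambda_qRz$. ∎

**Proposition 8.** *Let $v_i\in\mathbb R^m$ for $i\in P$, and let $\omega_w\ge0$ for $w\in\{-1,1\}^m$, not all zero. Suppose that*

$$\sum_kt^k|u\cdot(v_{o(k)}-v_{d(k)})|\le\sum_w\omega_w|u\cdot w|\qquad\forall u\in\mathbb R^m.\tag{18}$$

*Then $\Gamma^s(t)\ge\sum_kt^k\|v_{o(k)}-v_{d(k)}\|_\infty\big/\sum_w\omega_w$.*

**Proof.** Let $Y=\{1,\dots,M\}^m$ and $W=\{0,\dots,M+1\}^m$, and let $R$ be the $\ell_\infty$ distance. Put $\xi_w=\mathbf 1_{Y+w}-\mathbf 1_Y$ and $b_i=\sum_av_{ia}\xi_{e_a}$. Using signed coordinate functions as potentials gives

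$$\Phi_R(b)\ge M^m\sum_kt^k\|v_{o(k)}-v_{d(k)}\|_\infty.$$

Move $Y$ to $Y+w$ one coordinate at a time. This gives

$$\xi_w=\sum_aw_a\sum_{j\in Y_a}\big(\mathbf 1_{\{j+e_a\}}-\mathbf 1_{\{j\}}\big),$$

where each $Y_a$ is a translate of $Y$ by a vector in $\{-1,0,1\}^m$. Replacing every $Y_a$ by $Y$ gives $\sum_aw_a\xi_{e_a}$. The two expressions therefore differ by the signed incidence vectors of $O(M^{m-1})$ unit edges of $W$.

For each $w$, add undirected capacity $\omega_w$ to these edges and to the edges $\{y,y+w\}$, $y\in Y$. Let $\bar z$ be the resulting capacity vector. Its cost is $(M^m+O(M^{m-1}))\sum_w\omega_w$.

For $S\subseteq W$, put $u_a=\xi_{e_a}(S)$, so that $b_i(S)=u\cdot v_i$. At least $|u\cdot w|$ of the edges introduced for $w$, counted with multiplicity, cross the cut. By (18), $\bar z(\delta(S))\ge\bar N(b(S))$.

It remains to orient the capacities. The supply vector $b^*=\sum_kt^k(b_{o(k)}-b_{d(k)})$ satisfies

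$$b^*(S)=N(b(S))-N(-b(S))\le\bar z(\delta(S)).$$

By the max-flow min-cut theorem, there is an antisymmetric flow $\psi$ with $|\psi|\le\bar z$ and $\psi(\delta(S))=b^*(S)$ for all $S$. Then $z=(\bar z+\psi)/2$ is cut-feasible and has the same cost as the undirected capacities. Let $M\to\infty$. ∎

**Theorem 3.** *For every traffic $t$,*

$$\sqrt{p/8}\le\Gamma^s(t)\le\sqrt{p-1}.$$

*Moreover, $\Gamma^s(t)=\Lambda_q$ if $G$ is a forest, and $\Gamma^s(t)=1$ if and only if $q\le2$. For every $\varepsilon>0$ there is $\nu>0$ such that, for all sufficiently large $n$,*

$$g^s_n(\mathcal P_{n^\nu})\ge\Gamma^s(t)-\varepsilon,\qquad g^s_n(\mathcal V_{n^\nu})\ge\tfrac12\Gamma^s(t)-\varepsilon.$$

*If the traffic is symmetric, the factor $\frac12$ can be omitted.*

**Proof.** The upper bounds are Proposition 7. By (16), the weights $\omega_w=2^{-m}m/\Lambda_m$ satisfy (18) whenever its left side is at most $\|u\|_1$.

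Take $m=p$ and $v_i=e_i/T_i$, where $T_i$ is the total traffic into and out of $i$. The left side of (18) is at most $\|u\|_1$, and

$$\sum_kt^k\max\{1/T_{o(k)},1/T_{d(k)}\}\ge p/2.$$

Proposition 8 gives $\Gamma^s(t)\ge\Lambda_p/2\ge\sqrt{p/8}$.

If $G$ is a forest, take $m=q$. Choose the $v_i$ so that their difference along edge $a$ is $e_a$ divided by the traffic of that edge. The left side of (18) is then $\|u\|_1$, and Proposition 8 gives $\Gamma^s(t)\ge\Lambda_q$. In particular, $\Gamma^s(t)=1$ when $q\le2$.

For a triangle with unit edge weights, choose the three differences to be the permutations of $(2,-1,-1)$. Give weight $3/2$ to each permutation of $(1,-1,-1)$, and weight $1/2$ to $(1,1,1)$. The left side of (18) is sublinear, and the right side is linear on each cone cut out by the four planes $u\cdot w=0$. So it suffices to check the extreme rays of these cones.

Up to permutation and overall sign, these rays are $(1,1,0)$ and $(1,-1,0)$. Both sides equal 4 at the first and 6 at the second. Hence $\Gamma^s\ge6/5$ for a triangle with equal weights.

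If $q\ge3$, write $t=t'+t''$ with $t''\ge0$, where $t'$ gives either a three-edge forest or a triangle with equal weights. Take a cut-feasible seed for $t'$ with symmetric costs and $\Phi_R(b)>Rz$, using zero rows for the other nodes of $P$. For every commodity of $t''$, add to $z$ a cheapest flow with supplies $t''^k(b_{o(k)}-b_{d(k)})$. The result is cut-feasible for $t$, and $\Phi_R(b)-Rz$ is unchanged. So $\Gamma^s(t)>1$.

The bound for $\mathcal P_{n^\nu}$ is Theorem 1. For $\mathcal V_{n^\nu}$, replace $z_{jl}$ in a cut-feasible seed by $z_{jl}+z_{lj}$. This doubles the cost and, by Proposition 2, makes the seed bipartition-feasible. If the traffic is symmetric, then $N(f)=N(-f)$, and $(z_{jl}+z_{lj})/2$ is already cut-feasible. In both cases Theorem 1 applies. ∎

The case $q\le2$ corresponds to Hu's two-commodity theorem [8]. The passage from few to infinitely many relevant metrics is also familiar from Karzanov's work on undirected multiflows [12].

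**Corollary 1.** *Suppose that $D$ is acyclic and $|K|\ge2$, or that the traffic is symmetric and $q\ge3$. There is $\nu>0$ such that $P_{UH}$ has a facet of spread greater than $n^\nu$ for all sufficiently large $n$.*

**Proof.** In both cases, Theorem 1 applies with $\rho=1$ to a bipartition-feasible seed. The resulting point satisfies $\mathcal V_{n^\nu}$, including the equations of $P_{UH}$, which involve no $z$ variable. It lies outside $P_{UH}$ because $\Phi_R(x)>Rz$. So it violates a facet-defining inequality that is not in $\mathcal V_{n^\nu}$. ∎

## 6. CONCLUSION

For fixed traffic and a growing number of candidate hubs, we showed that projection inequalities of subpolynomial spread have the same worst-case strength as cut inequalities. The common gap is $\sum_kt^k/\lambda^k$ for arbitrary routing costs and $\Theta(\sqrt p)$ for symmetric ones. The equality of gaps extends to all valid inequalities of subpolynomial spread in two settings: acyclic demand with arbitrary costs, and symmetric traffic with symmetric costs. Improving these guarantees by a constant amount requires coefficients whose ratios grow as a power of $n$.

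Our instances have many candidate hubs without traffic, and the exponent $\nu$ depends on the traffic and on $\varepsilon$. The results therefore do not predict performance on benchmark instances. We leave open the best exponent, the exact value of $\Gamma^s(t)$ when $G$ has cycles, and the gap of all valid inequalities of small spread for general demand digraphs.
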